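\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vech}{vech}
\newcommand{\dk}{d_{\mathrm K}}
\newcommand{\im}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title[Optimal p-value approximations]{Optimal p-value approximations\\
for moment structure models of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tests in structural equation modeling are referred to a weighted sum of chi
squares whose weights must be estimated. Gr\o nneberg and Foldnes proved that,
in a fixed model, inserting estimated weights asymptotically reproduces the
oracle p-value. We show that after a simple correction the expected error is at
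most $C\sqrt{\tau/n}$ for every sample size $n$, every number of degrees of
freedom and every configuration of the weights. Here $\tau$ is a fourth moment
parameter and $C$ is an absolute constant. A matching lower bound holds at each
configuration of the weights. The uncorrected p-value has no such guarantee.
When the matrix defining the test is also estimated, the upper bound acquires
one further explicit term.
\end{abstract}

\maketitle

\section{Introduction}

Psychometric models often have as many degrees of freedom as there are
observations, or more. Their fit is nevertheless assessed with approximations
derived for a fixed model and a growing sample. This paper gives a p-value
approximation whose accuracy does not depend on the degrees of freedom, and
shows that its rate cannot be improved.

Under correct specification, the usual fit statistics $T_n$ are approximately
distributed as
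\begin{equation}\label{mixture}
Q=\sum_{j=1}^d\lambda_jZ_j^2,\qquad \lambda_1\ge\dots\ge\lambda_d>0,
\end{equation}
where the $Z_j$ are independent standard normal variables
\citep{shapiro,satorra}. Write $H(x;l)=P(\sum_jl_jZ_j^2\le x)$. Knowledge of
$\lambda$ would give the oracle p-value $p_n=1-H(T_n;\lambda)$. \citet{gf}
proposed the full approximation
\[
\hat p_n=1-H(T_n;\hat\lambda),
\]
where $\hat\lambda$ consists of sample eigenvalues. Their Theorem 1 states that
$\hat p_n-p_n=\|\hat\lambda-\lambda\|O_P(1)$ when $d$ and $\lambda$ are fixed
and $\hat\lambda$ is consistent. Consistency is a real restriction in large
models, since at most $n-1$ sample eigenvalues differ from zero.

We use the same eigenvalues in another way. Put $\nu=n-1$, pad $\hat\lambda$
with zeros so that it has exactly $\nu$ entries, and define
\begin{equation}\label{ptilde}
\tilde p_n=P\left(\sum_{j=1}^{\nu}\Big(\hat\lambda_j-\frac{T_n}{\nu}\Big)Z_j^2>0\right),
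\end{equation}
with the data held fixed. This can be evaluated by the method of \citet{imhof},
just as $\hat p_n$ is, and needs no tuning or resampling. Our main result is
\[
E|\tilde p_n-p_n|\le C\sqrt{\tau/n},
\]
where $\tau$ is the moment parameter in eq.~\eqref{moment} below. Nothing is
assumed about $d$, $\lambda$ or $T_n$. The oracle p-value can therefore be
recovered at the parametric rate even when $\hat\lambda$ is far from $\lambda$.

The remainder has four parts. Section \ref{sec:setting} describes the setting
and earlier work. Section \ref{sec:main} states the main theorem and its
consequences for testing. Section \ref{sec:optimal} gives the lower bound and a
comparison with $\hat p_n$, and the last section discusses what is left open.
Proofs are collected in the appendices. Throughout, $C$ and $c$ denote positive
absolute constants, and $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and
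Frobenius norms.

\section{Moment structure tests and their reference distributions}\label{sec:setting}

Let $W_1,\dots,W_n$, $n\ge2$, be independent copies of a random vector $W$ with
unknown mean $\sigma^\circ$ and covariance matrix $\Gamma$. Let $s$ be their
mean and $\hat\Gamma=\nu^{-1}\sum_i(W_i-s)(W_i-s)^\top$. In covariance modeling,
$W=\vech(XX^\top)$ for a centered observation $X$. When a correct model
$\sigma(\theta)$ is fitted by minimum discrepancy, the leading term of $T_n$ is
\begin{equation}\label{quad}
T_n^\circ=n(s-\sigma^\circ)^\top U(s-\sigma^\circ),\qquad
U=\Omega-\Omega\Delta(\Delta^\top\Omega\Delta)^{-1}\Delta^\top\Omega,
\end{equation}
where $\Omega$ is the weight matrix and $\Delta$ the Jacobian of the model
\citep{satorra}. For a linear structure fitted by least squares with a fixed
weight matrix, $U$ is known and $T_n=T_n^\circ$.

We only require $U$ to be non-random, symmetric and positive semidefinite. The
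weights $\lambda$ are the $d\ge1$ non-zero eigenvalues of $U\Gamma$. The vector
$\hat\lambda\in\mathbb R^\nu$ lists the non-zero eigenvalues of $U\hat\Gamma$ in
decreasing order, followed by zeros. Estimation of $U$ is treated in Section
\ref{sec:main}.

Our only distributional assumption is that, for some $\tau\ge1$ and all real
symmetric matrices $A$,
\begin{equation}\label{moment}
\Var\{(W-\sigma^\circ)^\top A(W-\sigma^\circ)\}\le\tau\tr\{(A\Gamma)^2\}.
\end{equation}
This is the second-order correlation condition of \citet{bcg}. It holds for some
$\tau$ whenever $W$ has finite fourth moments, and linear images of $W$ inherit
it with the same $\tau$. For independent coordinates with bounded kurtosis,
$\tau$ is bounded irrespective of the dimension. Proposition \ref{prop:tau}
bounds $\tau$ in covariance models.

\citet{sb} replaced the estimated weights by their average. Averaging within
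blocks \citep{gf,fg} and its penalized versions \citep{fmg} are compromises
between this and $\hat p_n$. They reduce variability, but with a fixed number of
blocks they are in general inconsistent even in a fixed model.

A dimension-free version of the theorem of Gr\o nneberg and Foldnes follows from
\citet{gnsu}, who bound $\sup_x|H(x;l)-H(x;\lambda)|$ by a normalized $\ell_1$
distance between $l$ and $\lambda$. This still requires accurate estimates of
the weights. \citet{xzw} study plug-in and resampling calibration in growing
dimension. \citet{fk} bound the expected uniform error of bootstrap estimates of
$H(\cdot\,;\lambda)$. For sub-Gaussian data with identity covariance their bound
has order $n^{-1/8}+(d/n)^{1/6}$, and they show that Gaussian multipliers, which
correspond to $\hat p_n$, then require $d=o(n)$. \citet{wx} prove that a
sign-flip procedure is consistent for arbitrary covariance matrices. Their
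result is a limit theorem for a statistic whose reference law is that of $Q-EQ$,
and their moment condition is weaker than boundedness of $\tau$.
\citet{zhilova} gives sharp bounds for Gaussian approximation over ellipsoids.
These concern the separate question of how well $Q$ approximates $T_n^\circ$.

The correction in eq.~\eqref{ptilde} amounts to replacing a Gaussian vector by a
uniform vector on a sphere. That idea is not ours. It underlies rotation tests
for normal data \citep{langsrud}, and \citet{giessing} propose a spherical
bootstrap to which they transfer the asymptotic guarantees of their Gaussian
bootstrap. For normal $W$ the rate $n^{-1/2}$ is also elementary, because $\nu$
orthonormal contrasts of the sample yield $\nu$ independent copies of $Q$.
Vectors of squares and products are not normal, however. To our knowledge, what
is new here is the optimal finite-sample rate for non-normal data, uniformly
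over all dimensions and all weights.

\section{A dimension-free p-value approximation}\label{sec:main}

For $l\in\mathbb R^\nu$ let
\[
\tilde H(x;l)=P\left(\frac{\sum_{j=1}^\nu l_jZ_j^2}{\nu^{-1}\sum_{j=1}^\nu Z_j^2}\le x\right),
\]
so that $\tilde p_n=1-\tilde H(T_n;\hat\lambda)$. The number of terms is
determined by the sample size and not by $d$.

Software usually returns an approximation $l$ to $\hat\lambda$, because $U$ and
the mean of $X$ are estimated. We measure the difference by
\[
\rho(l)=\frac{|\sum_j(l_j-\hat\lambda_j)|+\|l-\hat\lambda\|}{\|\lambda\|},
\qquad\text{and put}\qquad
\omega(\rho)=\begin{cases}\rho&\text{if }3\lambda_1^2\le\|\lambda\|^2,\\
\sqrt\rho&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:main}
Suppose eq.~\eqref{moment} holds. Then for all $n\ge2$, all $d$ and all
$\lambda$,
\begin{equation}\label{main}
E\sup_x|\tilde H(x;\hat\lambda)-H(x;\lambda)|\le C\sqrt{\tau/n}.
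\end{equation}
In particular, $E|\tilde p_n-p_n|\le C\sqrt{\tau/n}$ for every random variable
$T_n$. More generally, there is a random variable $D_n$ with
$ED_n\le C\sqrt{\tau/n}$ such that, simultaneously for all $l\in\mathbb R^\nu$,
\begin{equation}\label{main2}
\sup_x|\tilde H(x;l)-H(x;\lambda)|\le D_n+C\omega(\rho(l)).
\end{equation}
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{app:main}.
\end{proof}

The model need not be correct, and $T_n$ may depend on the data in any way.
Eq.~\eqref{main} includes the case of one dominant weight, where the density of
$Q/\|\lambda\|$ has no uniform bound.

In eq.~\eqref{main2}, $l$ is compared with the sample eigenvalues and not with
$\lambda$. If $l$ contains the ordered eigenvalues of $\hat U\hat\Gamma$ for a
positive semidefinite $\hat U$, the Hoffman--Wielandt inequality gives
\[
\rho(l)\le\frac{|\tr A|+\|A\|_F}{\|\lambda\|},\qquad
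A=\hat\Gamma^{1/2}(\hat U-U)\hat\Gamma^{1/2}.
\]

The correction costs nothing in a fixed model. By \citet{df}, if $d\le\nu-4$,
then $d$ coordinates of a uniform point on the sphere of radius $\sqrt\nu$ in
$\mathbb R^\nu$ are within total variation distance $2(d+3)/(\nu-d-3)$ of $d$
independent standard normals. Hence $\sup_x|\tilde H(x;l)-H(x;l)|=O(1/n)$ for
fixed $d$, uniformly over $l$ with at most $d$ non-zero entries. The theorem of
\citet{gf} thus carries over to the corrected p-value, up to a term $O(1/n)$.

Theorem \ref{thm:main} leads to valid tests along sequences of models.

\begin{corollary}\label{cor}
Let $U$ and the law of $W$, including their dimension, vary with $n$. Suppose
$\tau/n\to0$ and $T_n=T_n^\circ+o_P(\|\lambda\|)$. If $\check\lambda$ is an
estimator with $\rho(\check\lambda)=o_P(1)$, then
$1-\tilde H(T_n;\check\lambda)$ converges in distribution to the uniform law on
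$[0,1]$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:lindeberg} in Appendix \ref{app:rest} gives
$\sup_x|P(T_n\le x)-H(x;\lambda)|\to0$. Since $H(\cdot\,;\lambda)$ is continuous
and strictly increasing on $[0,\infty)$, $p_n$ is asymptotically uniform. By
eq.~\eqref{main2}, the two p-values differ by $o_P(1)$.
\end{proof}

For covariance models, the next result bounds $\tau$ in terms of the number of
variables, and not the much larger number of moments.

\begin{proposition}\label{prop:tau}
Let $W=\vech(XX^\top)$, where $X$ is a linear function of independent variables
$\zeta_1,\dots,\zeta_m$ with mean zero and variance one. If $E\zeta_j^8\le K$
and $\Var(\zeta_j^2)\ge1/K$ for all $j$, then eq.~\eqref{moment} holds with
$\tau=C_Km$, where $C_K$ depends only on $K$.
\end{proposition}
\begin{proof}
This is proved in Appendix \ref{app:rest}.
\end{proof}

Difference tests for nested models are covered as well. The leading term of the
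difference statistic is the quadratic form in eq.~\eqref{quad} with $U$ replaced
by $U_0-U_1$, where $U_0$ belongs to the restricted model and $U_1$ to the
larger one. This matrix is positive semidefinite, because the column spaces of
the two Jacobians are nested.

\section{Optimality and comparison with the full approximation}\label{sec:optimal}

The dependence on both $n$ and $\tau$ in eq.~\eqref{main} is the best possible,
and this is so in a shrinking neighborhood of any given weights.

\begin{theorem}\label{thm:lower}
Let $\tau\ge4$, $n\ge2$, $d\ge1$ and $\lambda_1\ge\dots\ge\lambda_d>0$ be
arbitrary, and let $U=I_d$. There are a number $x$ and two centered laws
$P_0,P_1$ for $W$ with the following properties. Both satisfy
eq.~\eqref{moment}, their weights satisfy
$\lambda_j=\lambda_j^{(0)}\le\lambda_j^{(1)}\le(1+\sqrt{\tau/n})\lambda_j$, and
every estimator $\check p$ based on $W_1,\dots,W_n$ obeys
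\[
\max_{k=0,1}E_{P_k}\big|\check p-\{1-H(x;\lambda^{(k)})\}\big|
\ge c\min\{1,\sqrt{\tau/n}\}.
\]
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{app:rest}.
\end{proof}

Theorem \ref{thm:main} also identifies the distribution that the full
approximation estimates. Let $r=(\sum_j\lambda_j)^2/\|\lambda\|^2$ be the
effective degrees of freedom, let $R_0\sim\chi^2_\nu/\nu$ be independent of $Q$,
and put $\beta=\sup_x|P(R_0Q\le x)-P(Q\le x)|$.

\begin{proposition}\label{prop:plugin}
Under eq.~\eqref{moment},
\[
E\sup_x|H(x;\hat\lambda)-P(R_0Q\le x)|\le C\sqrt{\tau/n}.
\]
Moreover, $c\min\{1,r/n\}\le\beta\le C(r/n)^{1/4}$, and for each $n$ there are
weights with $r\le4$ and $\beta\ge cn^{-1/4}$.
\end{proposition}
\begin{proof}
This is proved in Appendix \ref{app:rest}.
\end{proof}

When $\tau/n\to0$, the uniform error of the full approximation therefore
vanishes if and only if $r/n\to0$, in agreement with \citet{fk} for equal
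weights. Its error can be of order $n^{-1/4}$ even with $r$ and $\tau$ bounded.
In the setting of Proposition \ref{prop:tau}, suppose $U$ is known, $d$ is of
order $m^2$, and the weights are of comparable size. Then $\tilde p_n$ is
consistent throughout the range $m=o(n)$. Within that range, the uniform error
of the full approximation vanishes only for $m=o(\sqrt n)$.

\section{Discussion}

Estimating the oracle p-value is easier than estimating the weights that define
it. Sample eigenvalues are too dispersed, but by Proposition \ref{prop:plugin}
the effect of this on the reference distribution is, up to an error of order
$\sqrt{\tau/n}$, multiplication by an independent $\chi^2_\nu/\nu$ variable. The
law of this factor is the same for all populations, and eq.~\eqref{ptilde}
removes it.

The results have limits. The rate concerns the distance to the oracle, while
Type I error also depends on how well $Q$ approximates $T_n$. For nonlinear
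models of growing size, the conditions on $T_n$ and $\rho(\check\lambda)$ in
Corollary \ref{cor} must be checked for the model and estimator at hand. We have
not optimized the constants or run simulations, and a Monte Carlo comparison
with penalized block averaging would be a natural next step.

\begin{thebibliography}{99}
\bibitem[Bai and Silverstein(2010)]{bs}
Bai, Z. and Silverstein, J.~W. (2010). \emph{Spectral Analysis of Large
Dimensional Random Matrices}, 2nd ed. Springer.
\bibitem[Bobkov et~al.(2020)]{bcg}
Bobkov, S.~G., Chistyakov, G.~P. and G\"otze, F. (2020). Normal approximation
for weighted sums under a second-order correlation condition. \emph{Ann.
Probab.} 48.
\bibitem[Diaconis and Freedman(1987)]{df}
Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search
of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23.
\bibitem[Fang and Koike(2020)]{fk}
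Fang, X. and Koike, Y. (2020). Large-dimensional central limit theorem with
fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.
\bibitem[Foldnes and Gr{\o}nneberg(2018)]{fg}
Foldnes, N. and Gr\o nneberg, S. (2018). Approximating test statistics using
eigenvalue block averaging. \emph{Struct. Equ. Modeling} 25.
\bibitem[Foldnes et~al.(2024)]{fmg}
Foldnes, N., Moss, J. and Gr\o nneberg, S. (2024). Improved goodness of fit
procedures for structural equation models. \emph{Struct. Equ. Modeling},
doi:10.1080/10705511.2024.2372028.
\bibitem[Giessing and Fan(2023)]{giessing}
Giessing, A. and Fan, J. (2023). A bootstrap hypothesis test for
high-dimensional mean vectors. arXiv:2309.01254.
\bibitem[Gil-Pelaez(1951)]{gp}
Gil-Pelaez, J. (1951). Note on the inversion theorem. \emph{Biometrika} 38.
\bibitem[G\"otze et~al.(2019)]{gnsu}
G\"otze, F., Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Large ball
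probabilities, Gaussian comparison and anti-concentration. \emph{Bernoulli} 25.
\bibitem[Gr{\o}nneberg and Foldnes(2016)]{gf}
Gr\o nneberg, S. and Foldnes, N. (2016). New testing procedures for structural
equation modeling. arXiv:1610.02207.
\bibitem[Imhof(1961)]{imhof}
Imhof, J.~P. (1961). Computing the distribution of quadratic forms in normal
variables. \emph{Biometrika} 48.
\bibitem[Langsrud(2005)]{langsrud}
Langsrud, \O. (2005). Rotation tests. \emph{Stat. Comput.} 15.
\bibitem[Satorra(1989)]{satorra}
Satorra, A. (1989). Alternative test criteria in covariance structure analysis:
a unified approach. \emph{Psychometrika} 54.
\bibitem[Satorra and Bentler(1994)]{sb}
Satorra, A. and Bentler, P.~M. (1994). Corrections to test statistics and
standard errors in covariance structure analysis. In \emph{Latent Variables
Analysis}. Sage.
\bibitem[Shapiro(1983)]{shapiro}
Shapiro, A. (1983). Asymptotic distribution theory in the analysis of covariance
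structures. \emph{South African Statist. J.} 17.
\bibitem[Wang and Xu(2022)]{wx}
Wang, R. and Xu, W. (2022). An approximate randomization test for
high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances.
arXiv:2108.01860.
\bibitem[Xu et~al.(2014)]{xzw}
Xu, M., Zhang, D. and Wu, W.~B. (2014). $L^2$ asymptotics for high-dimensional
data. arXiv:1405.7244.
\bibitem[Zhilova(2026)]{zhilova}
Zhilova, M. (2026). Sharp Berry--Esseen inequalities over ellipsoids.
arXiv:2612.00195.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By scaling, we assume $\|\lambda\|=1$ in both appendices. We write $\dk(X,X_1)$
for the supremum distance between two distribution functions. For variables
built from the $Z_j$, this distance and all characteristic functions are
computed with the data held fixed. Put
\[
b=\sum_{j\ge2}\lambda_j,\qquad V=Q-b,\qquad
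\hat V=\sum_{j=1}^\nu\frac{\nu\hat\lambda_j-b}{n}Z_j^2 .
\]
The main work is to compare $\hat V$ with $V$. The shift $b$ is chosen so that
the law of $V$ is insensitive to small changes of scale, whatever $\lambda$ is.
This allows us to pass from $\hat V$ to $\tilde H$ at the end.

\subsection{Quadratic forms in normal variables}
For $X=\mu_0+\sum_{j\ge1}\mu_jZ_j^2$ with finitely many real coefficients, write
$\mu=(\mu_j)_{j\ge1}$ and, for $t>0$,
\begin{gather*}
\phi_X(t)=Ee^{-\im tX/2}=e^{-\im t\mu_0/2}\prod_{j\ge1}(1+\im t\mu_j)^{-1/2},\\
g_X(t)=|\phi_X(t)|=\prod_{j\ge1}(1+t^2\mu_j^2)^{-1/4},\qquad
N_X(t)=\sum_{j\ge1}\frac{t^2\mu_j^2}{1+t^2\mu_j^2}.
\end{gather*}
With $u=t^2\|\mu\|^2$, we have the elementary relations
\begin{equation}\label{facts}
\begin{gathered}
-tg_X'=g_XN_X/2,\qquad u/(1+u)\le N_X\le u,\\
e^{-u/4}\le g_X\le\min\{e^{-N_X/4},(1+u)^{-1/4}\}.
\end{gathered}
\end{equation}
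We write $\phi,g,N$ for the functions belonging to $V$, and $\hat\phi,\hat g$
for those belonging to $\hat V$.

\begin{lemma}\label{lem:inv}
For any two such variables $X,X_1$ and any $t_0>0$,
\[
\dk(X,X_1)\le\int_0^{t_0}|\phi_X-\phi_{X_1}|\frac{dt}t+2g_X(t_0)+2g_{X_1}(t_0).
\]
\end{lemma}
\begin{proof}
We may assume $g_X(t_0),g_{X_1}(t_0)\le1/2$. Both laws are then continuous, and
the inversion formula of \citet{gp} gives
$\dk(X,X_1)\le\pi^{-1}\int_0^\infty|\phi_X-\phi_{X_1}|\,dt/t$. By
eq.~\eqref{facts}, $t_0\|\mu\|\ge1$. For $t\ge t_0$ we therefore have
$N_X\ge1/2$ and $g_X/t\le-4g_X'$, so that
$\int_{t_0}^\infty g_X\,dt/t\le4g_X(t_0)$. The same holds for $X_1$.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $X_1=X+\delta_0+\sum_{j\ge1}\delta_jZ_j^2$, and let $\rho>0$ satisfy
$\rho\ge|\sum_{j\ge0}\delta_j|+(\sum_{j\ge1}\delta_j^2)^{1/2}$. Then
$\dk(X,X_1)\le C\rho\int_0^{1/\rho}g_X(t)\,dt$.
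\end{lemma}
\begin{proof}
The function $y\mapsto\log(1+\im ty)$ has derivative
$\im t\{1-\im ty/(1+\im ty)\}$, and its second derivative is bounded by $t^2$.
By Taylor's formula and Cauchy--Schwarz, $\phi_{X_1}=\phi_Xe^w$ with
$|w|\le t\rho(1+\sqrt{N_X})$ for $t\le1/\rho$. The identity
$(1+y/4)/(1+y)=1-\frac34y/(1+y)$ gives $g_X(t)\le g_X(t/2)e^{-3N_X(t)/16}$.
Hence, for $t\le1/\rho$,
\[
|\phi_{X_1}(t)-\phi_X(t)|\le g_X(t)|w|e^{|w|}\le Ct\rho\,g_X(t/2).
\]
Apply Lemma \ref{lem:inv} with $t_0=1/\rho$. The two boundary terms are at most
$Cg_X(t_0/2)\le2C\rho\int_0^{t_0}g_X$.
\end{proof}

We note that
\begin{equation}\label{omega}
\rho\int_0^{1/\rho}g(t)\,dt\le\min\{2\sqrt\rho,\,C\omega(\rho)\}.
\end{equation}
Indeed, $g(t)\le t^{-1/2}$ always. If all $\lambda_j^2\le1/3$, concavity gives
$\log(1+t^2\lambda_j^2)\ge3\lambda_j^2\log(1+t^2/3)$, so $g$ is bounded by the
integrable function $(1+t^2/3)^{-3/4}$.

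\begin{lemma}\label{lem:scale}
If $X$ is any random variable and $R>0$ is independent of $X$, then
$\dk(X,V)\le2\dk(RX,V)+36E|\log R|$.
\end{lemma}
\begin{proof}
Let $F$ and $f$ be the distribution function and density of $V$. Let $f_j$ be
the density of $V+\lambda_j\chi_2^2$, with independent summands. Since size
biasing turns $\chi^2_1$ into $\chi^2_3$, we have almost everywhere
\[
yf(y)=\lambda_1f_1(y)+\sum_{j\ge2}\lambda_j\{f_j(y)-f(y)\}.
\]
Here $\lambda_jf_j\le1/2$. If $d\ge2$, then also $\lambda_2f\le1/2$, since
$\lambda_1Z_1^2+\lambda_2Z_2^2$ has density at most
$(4\lambda_1\lambda_2)^{-1/2}$. Let $g_*,N_*$ correspond to the weights
$(\lambda_j)_{j\ge3}$. The integral of the sum over $j\ge3$ against
$e^{-\im ty/2}$ has modulus
\[
g\,\Big|\sum_{j\ge3}\frac{t\lambda_j^2}{1+\im t\lambda_j}\Big|
\le\frac{g\,(1+t^2\lambda_2^2)^{1/2}N_*}{t}\le\frac{g_*N_*}{t}=-2g_*'.
\]
By Fourier inversion that sum is bounded by $1/\pi$. Thus $|yf(y)|\le2$, and
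\begin{equation}\label{scale}
|F(uy)-F(y)|\le2|\log u|\qquad(u>0,\ y\in\mathbb R).
\end{equation}

We now use Esseen's smoothing argument on a logarithmic scale. Put
$\Psi(y)=P(X\le y)-F(y)$ and $h=4E|\log R|$, which we may assume finite. Then
$P(|\log R|\le h)\ge3/4$, and eq.~\eqref{scale} gives
\[
\delta:=\sup_y|E\Psi(y/R)|\le\dk(RX,V)+h/2 .
\]
If $\Psi(y_0)\ge0$, take $y=y_0e^{h\operatorname{sgn}y_0}$. On
$\{|\log R|\le h\}$ we have $y/R\ge y_0$, and so $\Psi(y/R)\ge\Psi(y_0)-4h$ by
eq.~\eqref{scale}. It follows that
\[
\delta\ge\tfrac34|\Psi(y_0)|-4h-\tfrac14\sup|\Psi|.
\]
If $\Psi(y_0)<0$, the choice $y=y_0e^{-h\operatorname{sgn}y_0}$ gives the same
inequality. Taking the supremum over $y_0$ yields $\sup|\Psi|\le2\delta+8h$.
\end{proof}

\subsection{Comparison of the characteristic functions}
Let $\eps=\sqrt{\tau/n}$. If $\eps>1/3$, the theorem holds with $D_n=1$. We
therefore assume $\eps\le1/3$, so that $n\ge9$ and $L:=\log(1/\eps)\ge1$. We use
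$1/n\le\eps^2$ and $\eps L^3\le C$ without comment. Define $t_*$ by
$g(t_*)=\eps$. By eq.~\eqref{facts},
\begin{equation}\label{range}
1\le t_*\le\eps^{-2},\qquad\text{and}\qquad
g(t)\ge\eps,\quad N(t)\le4L\quad\text{for }t\le t_*.
\end{equation}

Let $\Lambda=\diag(\lambda)$. In an eigenbasis of the range of
$U^{1/2}\Gamma U^{1/2}$, the vector $U^{1/2}(W_i-\sigma^\circ)$ is
$Y_i=\Lambda^{1/2}\xi_i$, where $\xi_i\in\mathbb R^d$ has mean zero and identity
covariance. The non-zero $\hat\lambda_j$ are the non-zero eigenvalues of
$\Lambda^{1/2}S\Lambda^{1/2}$, where $S$ is the sample covariance of the $\xi_i$
with divisor $\nu$. Eq.~\eqref{moment} gives
$\Var(\xi_i^\top A\xi_i)\le\tau\|A\|_F^2$ for real symmetric $A$.

To account for the centering in $S$, set $\eta_i=(1,\xi_i^\top)^\top$, with
coordinates numbered $0,\dots,d$. Then $E\eta_i\eta_i^\top=I$, and every complex
matrix $A$ satisfies
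\begin{equation}\label{eta}
E|\eta_i^\top A\eta_i-\tr A|^2\le3\tau\|A\|_F^2,\qquad
E\|A\eta_i\|^4\le4\tau\|A\|_F^4 .
\end{equation}
For real symmetric $A$ with off-diagonal block $v$ and lower block $A_1$, the
first expectation is at most
$(2\|v\|+\sqrt\tau\|A_1\|_F)^2\le(2+\tau)\|A\|_F^2$. The general case follows by
symmetrizing and separating real and imaginary parts. The second inequality
follows from the first, applied to $A^*A$.

\begin{lemma}\label{lem:key}
For $0<t\le t_*$,
\[
E|\hat\phi(t)-\phi(t)|\le C\Big\{\eps g(t)\sqrt{N(t)}+\frac{\eps^2}{g(t)}+\eps^2L^2\Big\}.
\]
\end{lemma}

\begin{proof}
We replace the population second moment matrix by the sample one, one
observation at a time. Rank-one updates and martingale decompositions of this
kind are standard in random matrix theory \citep{bs}.

\emph{Step 1: an exact identity.} Put $z=\im t$, $a=1-zb/n$ and
$J=\diag(0,(z\lambda_1)^{-1},\dots,(z\lambda_d)^{-1})$. Define
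\[
M_k=J+\Big(1-\frac kn\Big)I+\frac1{na}\sum_{i\le k}\eta_i\eta_i^\top
\quad(0\le k\le n),
\]
and $M_k^-=M_{k-1}-I/n$ for $1\le k\le n$. These matrices are complex symmetric.
Since $J$ is purely imaginary and $\operatorname{Re}(1/a)>0$, the Hermitian
parts of $M_k$ and $M_k^-$ are at least $(1-k/n)I$. Both are therefore
invertible for $k<n$. If $M_nv=0$ or $M_n^-v=0$, the real part of the
corresponding quadratic form shows that $\eta_i^\top v=0$ for every $i$ in the
sum. The imaginary part then gives $v_1=\dots=v_d=0$, and
$\eta_1^\top v=0$ gives $v_0=0$. So we may define
\[
G_k=M_k^{-1},\qquad B_k=(M_k^-)^{-1},\qquad q_k=a+\eta_k^\top B_k\eta_k/n .
\]
The Hermitian part of $B_k$ is positive semidefinite, whence
$\operatorname{Re}q_k\ge1$. Also, $B_k$ depends only on
$\eta_1,\dots,\eta_{k-1}$. The rank-one formulas for inverses and determinants
give
\begin{gather}
B_k=(I-G_{k-1}/n)^{-1}G_{k-1}=G_{k-1}+G_{k-1}B_k/n,\label{B}\\
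G_k-G_{k-1}=n^{-1}\{G_{k-1}B_k-q_k^{-1}B_k\eta_k\eta_k^\top B_k\},\label{G}\\
\det M_k/\det M_{k-1}=a^{-1}q_k\det(I-G_{k-1}/n).\label{det}
\end{gather}
Each eigenvalue $\gamma$ of $G_{k-1}$ has $|\gamma|\le n$, and $\gamma\ne n$
because $M_k^-$ is invertible. Thus $\operatorname{Re}(1-\gamma/n)>0$. With
principal logarithms, and eigenvalues counted with multiplicity, the quantities
\[
\ell_k=\log q_k+\sum_\gamma\log(1-\gamma/n)+zb/n,\qquad
\ell=\sum_{k=1}^n\ell_k
\]
are therefore continuous in $t>0$.

We have $e^{-zb}\det M_0\prod_j(z\lambda_j)=\phi^{-2}$. Taking the Schur
complement of the $(0,0)$ entry of $M_n$, which is $1/a$, we get
\[
a^n\det M_n\prod_j(z\lambda_j)
=a^\nu\det\Big(I+\frac{z\nu}{an}\Lambda^{1/2}S\Lambda^{1/2}\Big)
=\prod_{j=1}^\nu\Big(a+\frac{z\nu\hat\lambda_j}n\Big)=\hat\phi^{-2}.
\]
By eq.~\eqref{det}, $\hat\phi=\pm\phi e^{-\ell/2}$, and by continuity the sign
does not depend on $t$. As $t\downarrow0$, block inversion shows that
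$G_{k-1}\to e_0e_0^\top$ and $B_k\to(n/\nu)e_0e_0^\top$, where $e_0$ is the
zeroth unit vector. Hence $\ell_k\to\log(n/\nu)+\log(1-1/n)=0$, and we conclude
that
\begin{equation}\label{identity}
\hat\phi=\phi\,e^{-\ell/2}.
\end{equation}

\emph{Step 2: the matrices $G_k$ stay close to $G_0$.} Fix $t\le t_*$. The matrix
$G_0$ is diagonal, with entries $1$ and $z\lambda_j/(1+z\lambda_j)$. Its
operator norm is $1$, and $\|G_0\|_F^2=1+N$. By the choice of $b$, with
$\lambda_2=0$ if $d=1$,
\[
|\tr G_0-zb|=\Big|1+\frac{z\lambda_1}{1+z\lambda_1}
-\sum_{j\ge2}\frac{z^2\lambda_j^2}{1+z\lambda_j}\Big|
\le2+(1+t^2\lambda_2^2)^{1/2}N .
\]
Separating the first two factors of $g$ gives
$g\le(1+t^2\lambda_2^2)^{-1/2}e^{-(N-2)/4}$, and so
\begin{equation}\label{m0}
|\tr G_0-zb|\le C/g .
\end{equation}

Introduce the Hilbert norm $\|A\|_\diamond=(\|A\|_F^2+|\tr A|^2)^{1/2}$. It
satisfies $\|A_1A_2\|_\diamond\le2\|A_1\|_F\|A_2\|_F$, also for rectangular
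factors. Let $\kappa$ be the first $k\le n$ with $\|G_k-G_0\|_\diamond>1$, and
$\kappa=\infty$ if there is none. Write $E_{k-1}$ for expectation given
$\eta_1,\dots,\eta_{k-1}$. The event $\{\kappa\ge k\}$ is determined by these
variables. On it, $G_{k-1}$ has operator norm at most $2$, and
eqs.~\eqref{range} and \eqref{B} give
\begin{equation}\label{stopped}
\|G_{k-1}\|_F+\|B_k\|_F\le C\sqrt L,\qquad\|B_k-G_{k-1}\|_\diamond\le CL/n .
\end{equation}
Decompose
\[
n(q_k-1)=X_k+m_k,\qquad X_k=\eta_k^\top B_k\eta_k-\tr B_k,\qquad m_k=\tr B_k-zb .
\]
Then $E_{k-1}X_k=0$. On $\{\kappa\ge k\}$, eqs.~\eqref{eta}, \eqref{m0} and
\eqref{stopped} yield
\begin{equation}\label{Xm}
E_{k-1}|X_k|^2\le C\tau L,\qquad E_{k-1}\|B_k\eta_k\|^4\le C\tau L^2,\qquad
|m_k|\le C/g .
\end{equation}
Since $E\eta_k\eta_k^\top=I$, eq.~\eqref{G} implies
\[
nE_{k-1}(G_k-G_{k-1})=(G_{k-1}-B_k)B_k
+E_{k-1}\{(1-q_k^{-1})B_k\eta_k\eta_k^\top B_k\}.
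\]
As $|q_k|\ge1$, we have $|1-q_k^{-1}|\le(|X_k|+|m_k|)/n$. We use Cauchy--Schwarz
for the term with $X_k$, and $E_{k-1}\|B_k\eta_k\|^2=\|B_k\|_F^2$ for the term
with $m_k$. On $\{\kappa\ge k\}$ this gives
\[
\|E_{k-1}(G_k-G_{k-1})\|_\diamond\le\frac C{n^2}\Big(\tau L^{3/2}+\frac Lg\Big)
\le\frac{C\eps L}n .
\]
On the same event, eqs.~\eqref{G}, \eqref{stopped} and \eqref{Xm} give
$E_{k-1}\|G_k-G_{k-1}\|_\diamond^2\le C\tau L^2/n^2$. The stopped process
$G_{k\wedge\kappa}-G_0$ is thus the sum of a predictable process of norm at most
$C\eps L$ and a martingale with second moment at most $C\eps^2L^2$. By the
inequalities of Doob and Markov,
\begin{equation}\label{doob}
E\max_{k\le n}\|G_{k\wedge\kappa}-G_0\|_\diamond^2\le C\eps^2L^2,\qquad
P(\kappa<\infty)\le C\eps^2L^2 .
\end{equation}

\emph{Step 3: the size of $\ell$.} The terms $zb/n$ cancel in $\ell_k$, leaving
\[
\ell_k-\frac{X_k}n=\{\log q_k-(q_k-1)\}
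+\sum_\gamma\Big\{\log\Big(1-\frac\gamma n\Big)+\frac\gamma n\Big\}
+\frac{\tr(B_k-G_{k-1})}n .
\]
The first term has modulus at most $|q_k-1|^2/2$, because
$\operatorname{Re}q_k\ge1$. On $\{\kappa\ge k\}$ we have $|\gamma|\le2$ and
$\sum_\gamma|\gamma|^2\le\|G_{k-1}\|_F^2$, so the other two terms are at most
$CL/n^2$. Put
\[
S_1=\frac1n\sum_{k=1}^n1_{\{\kappa\ge k\}}X_k,\qquad
S_2=\frac1{n^2}\sum_{k=1}^n1_{\{\kappa\ge k\}}|X_k|^2 .
\]
On $\{\kappa=\infty\}$, summation gives
\begin{equation}\label{ell}
|\ell|\le|S_1|+C(S_2+\eps^2g^{-2}+\eps^2L).
\end{equation}
Now write $B_k=G_0+(B_k-G_0)$ in $X_k$. The $(0,0)$ entry of $G_0$ does not
contribute, since the zeroth coordinate of $\eta_k$ equals one. By
eqs.~\eqref{eta}, \eqref{stopped} and \eqref{doob},
\[
E\,1_{\{\kappa\ge k\}}|X_k|^2
\le6\tau N+6\tau E\,1_{\{\kappa\ge k\}}\|B_k-G_0\|_F^2\le C\tau(N+\eps^2L^2).
\]
Martingale differences are orthogonal, so
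\begin{equation}\label{S}
E|S_1|^2=ES_2\le C\eps^2(N+\eps^2L^2)\le C\eps^2L .
\end{equation}
Let $\mathcal E=\{\kappa=\infty,\ |S_1|\le1,\ S_2\le1\}$. Then
$P(\mathcal E^c)\le C\eps^2L^2$. On $\mathcal E$ we have $|\ell|\le C$, by
eq.~\eqref{ell} and $g\ge\eps$. Eq.~\eqref{identity} therefore gives
\[
E|\hat\phi-\phi|\le Cg\,E(1_{\mathcal E}|\ell|)+2P(\mathcal E^c),
\]
and the lemma follows from eqs.~\eqref{ell} and \eqref{S}.
\end{proof}

\subsection{Completion of the proof}
We need a separate bound for small $t$. Let $A$ be the $n\times n$ matrix with
entries $(Y_i^\top Y_k-b1_{\{i=k\}})/n$. The weights of $\hat V$ are the
eigenvalues of the compression of $A$ to the orthogonal complement of
$(1,\dots,1)^\top$. Their Euclidean norm is at most $\|A\|_F$, and their sum
differs from $\tr A$ by at most $\|A\|_F$. Since $\|Y_i\|^2-b$ has mean
$\lambda_1\le1$ and variance at most $\tau$, and $E(Y_1^\top Y_2)^2=1$,
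\[
E(\tr A)^2\le1+\tau/n,\qquad E\|A\|_F^2\le1+(1+\tau)/n .
\]
Thus $E|\hat V|\le C$. Also $EV^2\le3$, so $E|\hat\phi(t)-\phi(t)|\le Ct$ for
all $t>0$.

Define
\[
D=\int_0^{t_*}|\hat\phi-\phi|\frac{dt}t+2\hat g(t_*)+2\eps .
\]
By eq.~\eqref{facts}, $\sqrt N\le t$ and $g\ge e^{-1/4}$ for $t\le1$, while
$N\ge1/2$ for $t\ge1$. Together with $-tg'=gN/2$, this gives
\[
\int_0^\infty g\sqrt N\,\frac{dt}t\le1+2\sqrt2,\qquad
\int_\eps^{t_*}\frac{dt}{tg}\le2L+\frac4\eps,\qquad
\int_\eps^{t_*}\frac{dt}t\le3L .
\]
Use the bound for small $t$ on $(0,\eps)$ and Lemma \ref{lem:key} on
$[\eps,t_*]$. The integral in $D$ then has expectation at most $C\eps$. Lemma
\ref{lem:key} at $t_*$ gives $E\hat g(t_*)\le C\eps$. Hence $ED\le C\eps$, and
$\dk(\hat V,V)\le D$ by Lemma \ref{lem:inv}.

Next, $\hat g(t)\le g(t/e)+D$ for all $t>0$. For $t>t_*$ this follows from
$\hat g(t)\le\hat g(t_*)$. For $t\le t_*$ it follows from
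$\hat g(t)\le\int_{t/e}^t\hat g(u)\,du/u$ and
$\hat g\le g+|\hat\phi-\phi|$. Given $l\in\mathbb R^\nu$, let
$V_l=n^{-1}\sum_{j\le\nu}(\nu l_j-b)Z_j^2$. Lemma \ref{lem:pert} with
$X=\hat V$, together with eq.~\eqref{omega}, now gives
\[
\dk(V_l,V)\le\dk(V_l,\hat V)+D\le CD+C\omega(\rho(l)).
\]

Finally, let $R=n^{-1}\sum_{j\le\nu}Z_j^2$, and let $Q_l$ be the ratio in the
definition of $\tilde H(\cdot\,;l)$. Then $V_l=R(Q_l-b)$. The length and
direction of a standard normal vector are independent, so $R$ is independent of
$Q_l$. We have $E(R-1)^2\le2/n$ and $ER^{-2}\le C$, as $n\ge9$. Hence
$E|\log R|\le E\{|R-1|(1+R^{-1})\}\le C\eps$. By Lemma \ref{lem:scale},
\[
\sup_x|\tilde H(x;l)-H(x;\lambda)|=\dk(Q_l-b,V)\le CD+C\omega(\rho(l)).
\]
This is eq.~\eqref{main2} with $D_n=CD$, and $l=\hat\lambda$ gives
eq.~\eqref{main}. \qed

\section{Proofs of the remaining results}\label{app:rest}

The following lemma is a standard application of Lindeberg's method; compare
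\citet{xzw} and \citet{wx}.

\begin{lemma}\label{lem:lindeberg}
Under the conditions of Corollary \ref{cor},
$\sup_x|P(T_n\le x)-H(x;\lambda)|\to0$.
\end{lemma}
\begin{proof}
With $Y_i$ as in Appendix \ref{app:main},
\[
T_n^\circ=n^{-1}\sum_i\|Y_i\|^2+n^{-1}\sum_{i\ne k}Y_i^\top Y_k .
\]
If all $Y_i$ are replaced by independent $N(0,\Lambda)$ vectors, this has the
law of $Q$. In either case the first term has mean $\tr\Lambda$ and variance at
most $2\tau/n$.

In the second term, replace one vector at a time. The part containing the $k$th
vector is $\zeta=2Y_k^\top Y_{(k)}/n$, where $Y_{(k)}$ is the sum of the other
vectors. Its first two conditional moments are unchanged by the replacement. The
variable $Y_{(k)}^\top\Lambda Y_{(k)}$ has mean $\nu$ and variance at most
$2\tau n+2n^2$. For $\tau\le n$, eq.~\eqref{moment} therefore gives
$E\zeta^2\le4/n$ and $E\zeta^4\le C\tau/n^2$, both before and after the
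replacement. Hence $E|\zeta|^3\le C\sqrt\tau\,n^{-3/2}$.

By Taylor's formula, $\sup_x|E\psi(T_n-x)-E\psi(Q-x)|\to0$ for each bounded
$\psi$ with three bounded derivatives. Lemma \ref{lem:pert} for a pure shift and
eq.~\eqref{omega} give $\sup_xP(x<Q\le x+h)\le C\sqrt h$. Approximating the
indicator of a half-line from above and below completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tau}]
Let $\xi$ have coordinates $\zeta_j\zeta_k$ for $j<k$, and
$(\zeta_j^2-1)/\Var(\zeta_j^2)^{1/2}$. It has mean zero and identity covariance,
and $W-EW$ is a linear image of it. It suffices to verify eq.~\eqref{moment} for
$\xi$. By \citet[Lemma B.26]{bs},
$E|\zeta^\top B\zeta-\tr B|^4\le C_K\|B\|_F^4$ for all matrices $B$ when the
$\zeta_j$ are independent and standardized with $E\zeta_j^8\le K$. Hence
$E(u^\top\xi)^4\le C_K\|u\|^4$ for all $u$.

Let $\mathcal I_k$ index the $m$ coordinates of $\xi$ that involve $\zeta_k$, and
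let $A_\alpha$ be row $\alpha$ of a symmetric matrix $A$. The terms of
$\xi^\top A\xi$ involving $\zeta_k$ sum to
$F_k=\sum_{\alpha\in\mathcal I_k}\xi_\alpha u_{k\alpha}^\top\xi$, where
$\|u_{k\alpha}\|\le2\|A_\alpha\|$. By Cauchy--Schwarz,
$EF_k^2\le C_Km\sum_{\alpha\in\mathcal I_k}\|A_\alpha\|^2$. Each $\alpha$ lies in
at most two of the sets $\mathcal I_k$, so the Efron--Stein inequality gives
$\Var(\xi^\top A\xi)\le\sum_kEF_k^2\le2C_Km\|A\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use Le Cam's two-point method. Put $h=\frac12\min\{1,\sqrt{\tau/n}\}$. Let
$B$ be Bernoulli with mean $(1+u)/\tau$, where $u=0$ under $P_0$ and $u=h$ under
$P_1$. Put $S=(\tau B-1)/2\ge-1/2$, and let $W$ have coordinates
$\zeta_j\{\lambda_j(1+\lambda_jS)\}^{1/2}$, where the $\zeta_j$ are independent
symmetric signs, independent of $B$. The covariance matrix is diagonal with
entries $\lambda_j(1+u\lambda_j/2)$, so the weights are as claimed.

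The standardized coordinates satisfy $\xi_j^2=1+c_j(S-ES)$ with
$0\le c_j\le\lambda_j$, and $v=\Var S\le\tau/2$. Since $\sum_jc_j^2\le1$,
\[
\Var(\xi^\top A\xi)=v\Big(\sum_jc_jA_{jj}\Big)^2+2\sum_{j\ne k}A_{jk}^2(1+c_jc_kv)
\le(2+v)\|A\|_F^2\le\tau\|A\|_F^2 .
\]
Thus both laws satisfy eq.~\eqref{moment}. The chi-square divergence between the
two Bernoulli laws is $h^2/(\tau-1)$. The Kullback--Leibler divergence between
the two sample laws is therefore at most $nh^2/(\tau-1)\le1/3$, and by Pinsker's
inequality their total variation distance is below $1/2$.

The two reference variables are $Q$ and $Q+\delta$, where
$\delta=\frac h2\sum_j\lambda_j^2Z_j^2\ge0$ has $E\delta=h/2$ and
$E\delta^2\le3h^2/4$. Let $\psi(y)$ be $y-EQ$ truncated to $[-7,7]$. Then
\[
\psi(Q+\delta)-\psi(Q)\ge\delta-\delta(|Q-EQ|+\delta)/7 .
\]
Using Cauchy--Schwarz, $\Var Q=2$ and $h\le1/2$, we obtain
\[
\int_{EQ-7}^{EQ+7}\{H(x;\lambda^{(0)})-H(x;\lambda^{(1)})\}\,dx
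=E\psi(Q+\delta)-E\psi(Q)\ge h/4 .
\]
At some $x$ the two targets hence differ by at least $h/56$. The sum of the two
risks is at least this difference times one minus the total variation distance.
The larger risk is therefore at least $h/224$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plugin}]
By independence of length and direction,
$H(x;\hat\lambda)=E_{R_0}\tilde H(x/R_0;\hat\lambda)$. The first claim follows
from eq.~\eqref{main}. For the upper bound on $\beta$, apply Lemma \ref{lem:pert}
given $R_0$, with $\rho=2\sqrt r\,|R_0-1|$. Eq.~\eqref{omega} yields
$\beta\le Cr^{1/4}E|R_0-1|^{1/2}\le C(r/n)^{1/4}$.

For the lower bound, note that $EQ=\sqrt r$, $\Var Q=2$ and $EQ^4\le Cr^2$. Let
$\psi(y)=1-\exp\{-(y-\sqrt r)^2/M^2\}$. This function has total variation $2$,
$\psi''(\sqrt r)=2/M^2$ and $|\psi'''|\le C/M^3$. Since $R_0-1$ has mean zero,
variance $2/\nu$ and third absolute moment at most $C\nu^{-3/2}$, a Taylor
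expansion around $Q$ gives
\[
2\beta\ge E\psi(R_0Q)-E\psi(Q)\ge\frac r{\nu M^2}\Big\{2-\frac{C(1+\sqrt{r/\nu})}M\Big\}.
\]
The choice $M=C(1+\sqrt{r/\nu})$ gives $\beta\ge c\min\{1,r/n\}$.

For the last claim, take weights proportional to $(1,1/m,\dots,1/m)$, with $m$
small entries. Then $r\le4$, and $Q/\lambda_1\to1+Z_1^2$ in distribution as
$m\to\infty$. Compare the two distribution functions at $x=\lambda_1$. With
$u=\nu^{-1/2}/2$,
\[
\liminf_{m\to\infty}\beta\ge P\{R_0(1+Z_1^2)\le1\}
\ge P(R_0\le1-u)\,P(Z_1^2\le u)\ge cn^{-1/4}.
\]
Here $P(R_0\le1-u)$ is bounded away from zero, because it is positive for every
$\nu$ and has a positive limit by the central limit theorem.
\end{proof}

\end{document}
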